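# HOW MUCH LABEL DEPENDENCE DOES LABEL CORRECTION NEED? SHARP ORDER THRESHOLDS UNDER SIZE-PRESERVING NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

CCMLN repairs noisy label sets with the help of pairwise label dependence. We ask how far this idea can be pushed. An example has $m$ labels, each flipped independently by a known matrix $T$. A rule receives an estimate of the clean label dependence up to order $k$, and must match the Bayes corrector on every label distribution. We find sharp thresholds for $k/m$ as $m\to\infty$ in two models.

First, suppose that an example has one label from each of $m$ groups of fixed size, and that any fixed non-permutation matrix $T$ acts within the groups. For label-wise accuracy, the threshold is the contraction coefficient $\sup I(U;W)/I(U;Y)$ of the noise $Y\to W$. For recovering the whole set, it is $\sup I(Y;W)/H(Y)$, which can be strictly *smaller*. Superpolynomially small estimation error suffices above each threshold, and even exponentially small error does not suffice below it.

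Second, allow arbitrary $m$-subsets of $q$ labels, with $q/m\to\infty$. For the symmetric and pairflip matrices used by CCMLN, at rate $\varrho\le1/2$, the thresholds are $1-\varrho$ and $1$. Below them, even exact dependence is asymptotically no better, in the worst case, than leaving the labels uncorrected.

## 1 INTRODUCTION

In multi-label classification, a wrong label often fits poorly with the other labels of its example. CCMLN (Anonymous) turns this observation into an algorithm for noise that preserves the number of labels. It scores a label set by its marginal and pairwise conditional probabilities, and replaces a set whose score is too low. Its analysis, which builds on Zheng et al. (2020), gives conditions under which the pairwise term improves a bound on the success rate.

A natural next step is to add triples, quadruples and so on. For prediction from features, marginals suffice for Hamming loss, whereas exact match requires information about the joint law (Dembczyński et al., 2012). Correction differs from prediction because the noisy labels are also observed. This raises *three questions*. First, which order of dependence is needed to repair as many labels as possible? Second, is repairing the whole set more demanding? Third, what can low orders guarantee under the noise on which CCMLN is evaluated?

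We answer the first two questions for grouped labels and approximately known dependence. Label-wise correction needs order $\eta(T)m$, where $\eta(T)$ is the strong data-processing constant of the noise (Theorem 1). Whole-set correction needs order only $\xi(T)m$, for a second constant $\xi(T)\le\eta(T)$ (Theorem 2). The comparison familiar from prediction is thus reversed. When two labels per group are swapped at rate 20%, the orders are about $0.36m$ and $0.28m$.

We answer the third question for arbitrary label sets in a large label space (Theorem 3). Under symmetric noise, the worst-case benefit of dependence jumps from nothing to everything at order $(1-\varrho)m$. Under pairflip noise, no fixed fraction of $m$ below one is enough. These lower bounds cover every score, threshold and iteration scheme built on the given statistics.

## 2 PRELIMINARIES

**Problem statement.** Fix an instance $\boldsymbol x$ and omit it from the notation. Its clean label set $Y$ has size $m$ and law $P$. Each label $l\in Y$ is independently replaced by a draw from $T(l,\cdot)$. The result is an unordered list $\bar Y$. Repeated labels are kept, so the size remains $m$. We use two models.

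- In the *unrestricted model*, $P$ is any law on the $m$-subsets of $q$ labels, and $T$ is $q\times q$. The matrix Sym. $\varrho$ moves a label, with probability $\varrho$, to a uniformly chosen other label. The matrix Pair. $\varrho$ moves it to its cyclic successor instead.
- In the *grouped model*, there are $m$ groups of $b\ge2$ labels, and a label set contains one label from each group. The same $b\times b$ matrix $T$ acts within every group. Label sets are then vectors in $[b]^m$, and $P$ is any law on them.

A *corrector* $g$ maps $\bar Y$ to a label set. Its two accuracies are
$$A_P^{\rm lab}(g)=\tfrac1m\,\mathbb E\,|g(\bar Y)\cap Y|,\qquad A_P^{\rm set}(g)=\mathbb P[g(\bar Y)=Y].$$

The target is the actual clean set, as in the motivating example of CCMLN. The theorem in that paper instead targets the labels with the largest marginals. That target is determined by first-order information, so the question of order does not arise for it.

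**Preparation.** Logarithms are natural, and TV denotes total variation distance. For a single label $Y_1$ and its noisy version $W_1$, put
$$\eta(T)=\sup_{U\to Y_1\to W_1}\frac{I(U;W_1)}{I(U;Y_1)},\qquad \xi(T)=\sup_{Y_1}\frac{I(Y_1;W_1)}{H(Y_1)}.\tag{1}$$
The suprema run over finitely valued variables with positive denominators. Taking $U=Y_1$ gives $\xi\le\eta\le1$. These constants compare $T$ with erasure channels in the "less noisy" and "more capable" orders of Körner & Marton (1977). Earlier work is reviewed in Appendix C.

## 3 MAIN RESULTS

### 3.1 Correction from Dependence of Order $k$

**Definition 1 (Order-$k$ dependence)** *For $1\le k\le m$, let $D_kP$ be the law of a uniformly random $k$-subset of $Y$. That is, $D_kP(A)=\mathbb P[A\subseteq Y]/\binom mk$.*

**Definition 2 (Minimax regret)** *An order-$k$ rule knows $T$, receives a law $D$ on $k$-sets, and returns a possibly random corrector $g_D$. For $\bullet\in\{{\rm lab},{\rm set}\}$, let*
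$$R^\bullet(k,\epsilon)=\inf_{\rm rules}\ \sup_{P,D:\ {\rm TV}(D,D_kP)\le\epsilon}\Big[\max_gA_P^\bullet(g)-\mathbb EA_P^\bullet(g_D)\Big].$$

**Remark 1** *The law $D_kP$ determines all lower orders. In particular, $D_2P$ determines $\mathbb P(l_i|\boldsymbol x)$, $\mathbb P(l_j|l_i,\boldsymbol x)$, and their noisy counterparts counted with multiplicity. CCMLN with population scores is therefore an order-2 rule.*

### 3.2 Sharp Thresholds

In the three theorems, $\gamma\in(0,1)$ is fixed, $m\to\infty$, and $k$ and $\epsilon$ may depend on $m$.

**Theorem 1 (Label-wise correction)** *In the grouped model, fix a stochastic matrix $T$ that is not a permutation matrix.*

*(1) If $k\ge(\eta(T)+\gamma)m$ and $\epsilon\to0$, then $R^{\rm lab}(k,\epsilon)\to0$.*

*(2) There is $c=c(T,\gamma)>0$ such that, if $k\le(\eta(T)-\gamma)m$, then $\liminf R^{\rm lab}(k,e^{-cm})\ge c$.*

**Theorem 2 (Whole-set correction)** *Consider the same setting.*

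*(1) If $k\ge(\xi(T)+\gamma)m$ and $\epsilon\le m^{-\omega(1)}$, then $R^{\rm set}(k,\epsilon)\to0$. When $T$ has no zero entry, $\epsilon\to0$ suffices.*

*(2) There is $c=c(T,\gamma)>0$ such that, if $k\le(\xi(T)-\gamma)m$, then $R^{\rm set}(k,e^{-cm})\to1$.*

The proofs are in Appendices B.1–B.3. The thresholds differ for the following reason. To recover all of $Y$, the noisy labels must carry essentially all of its entropy. To repair an additional fraction of the labels, they need only reveal a latent variable $U$. Such a variable can be hidden from higher orders of dependence than $Y$ itself can.

**Theorem 3 (The noise matrices of CCMLN)** *In the unrestricted model, fix $\varrho\in(0,1/2]$ and let $q/m\to\infty$. Put $\nu=1-\varrho$ for Sym. $\varrho$ and $\nu=1$ for Pair. $\varrho$.*

*(1) For Sym. $\varrho$, if $k\ge(\nu+\gamma)m$ and $\epsilon\to0$, then both regrets tend to $0$.*

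*(2) For either matrix, if $k\le(\nu-\gamma)m$, then $R^{\rm set}(k,0)\to1$ and $R^{\rm lab}(k,0)\to\varrho$.*

The proof is in Appendix B.4. Keeping the noisy labels already has label-wise regret at most $\varrho$, so both limits in (2) are as large as possible. For Pair. $\varrho$, the threshold is attained trivially, since $D_mP=P$. The same proof also covers small label sets.

**Corollary 1** *In the unrestricted model, fix $m\ge4$ and $\varrho\in(0,1/2]$, and let $q\to\infty$. Then $\liminf R^{\rm set}(2,0)$ is at least $1-(1-\varrho)^m$ for Pair. $\varrho$, and at least $\mathbb P[4\le{\rm Bin}(m,1-\varrho)<m]$ for Sym. $\varrho$.*

## 4 EVALUATING THE THRESHOLDS

**Two labels per group.** Suppose that the two labels are swapped with probability $\varrho$. It is known that $\eta=(1-2\varrho)^2$ and $\xi=1-H_2(\varrho)$, where $H_2$ is binary entropy in bits (Ahlswede & Gács, 1976; Nair, 2010).

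| Model and accuracy | $\varrho=20\%$ | $30\%$ | $40\%$ |
|---|---|---|---|
| Two labels per group, label-wise | 0.360 | 0.160 | 0.040 |
| Two labels per group, whole-set | 0.278 | 0.119 | 0.029 |
| Unrestricted, Sym., both | 0.8 | 0.7 | 0.6 |
| Unrestricted, Pair., both | 1 | 1 | 1 |

Table 1: Critical values of $k/m$ given by Theorems 1–3.

**Small label sets.** Take four labels per example, Pair. 40% and a sufficiently large label space. By Corollary 1, every pairwise rule falls at least 87 percentage points below the Bayes whole-set accuracy on some distribution.

**Role of the input.** Two features of Theorems 1 and 2 matter. The error $e^{-cm}$ cannot be replaced by zero, because exact statistics can succeed at lower orders (Proposition 1). The input must also describe the clean labels. If it describes the noisy labels, with error $e^{-cm}$ for a small $c$, then even order $(1-\gamma)m$ fails (Proposition 2).

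## 5 CONCLUSION

We have determined the order of label dependence needed for Bayes-optimal correction in two models of size-preserving noise. The results are worst-case statements with known $T$ and unlimited computation. They leave room for pairwise scores to help on real data, but a guarantee of this requires assumptions on the label distribution. The thresholds for general $T$ in the unrestricted model, and for $\epsilon=0$ in the grouped model, are not determined here.

## REFERENCES

R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.*, 1976.

Anonymous. CCMLN: Combinatorial correction for multi-label classification with noisy labels. Manuscript.

A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO*, 2016.

I. Csiszár and J. Körner. Broadcast channels with confidential messages. *IEEE Trans. Inf. Theory*, 1978.

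P. Cuff. Distributed channel synthesis. *IEEE Trans. Inf. Theory*, 2013.

K. Dembczyński, W. Waegeman, W. Cheng, and E. Hüllermeier. On label dependence and loss minimization in multi-label classification. *Machine Learning*, 2012.

M. Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Trans. Inf. Theory*, 2006.

J. Holmgren and A. Wein. Counterexamples to the low-degree conjecture. In *ITCS*, 2021.

J.-T. Hsieh, D. Kane, P. Kothari, J. Li, S. Mohanty, and S. Tiegel. Rigorous implications of the low-degree heuristic. arXiv:2601.05850, 2026.

J. Körner and K. Marton. Comparison of two noisy channels. In *Topics in Information Theory*, 1977.

D. Kougang-Yombi and J. Hązła. A quantitative version of more capable channel comparison. arXiv:2401.14214, 2024.

S. Li, X. Xia, H. Zhang, Y. Zhan, S. Ge, and T. Liu. Estimating noise transition matrix with label correlations for noisy multi-label learning. In *NeurIPS*, 2022.

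A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. In *FOCS*, 2013.

C. Nair. Capacity regions of two new classes of two-receiver broadcast channels. *IEEE Trans. Inf. Theory*, 2010.

L. Ozarow and A. Wyner. Wire-tap channel II. *AT&T Bell Labs Tech. J.*, 1984.

Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *COLT*, 2017.

Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, 2017.

A. Samorodnitsky. On the entropy of a noisy function. *IEEE Trans. Inf. Theory*, 2016.

J.-P. Tillich and G. Zémor. Discrete isoperimetric inequalities and the probability of a decoding error. *Combin. Probab. Comput.*, 2000.

W. van Dam. Quantum oracle interrogation: Getting all information for almost half the price. In *FOCS*, 1998.

C. Williamson. Symmetric bounded indistinguishability: Hypergeometric smoothing and Hahn polynomials. arXiv:2605.13771, 2026.

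M.-K. Xie and S.-J. Huang. CCMN: A general framework for learning with class-conditional multi-label noise. *IEEE TPAMI*, 2022.

S. Zheng, P. Wu, A. Goswami, M. Goswami, D. Metaxas, and C. Chen. Error-bounded correction of noisy labels. In *ICML*, 2020.

# Appendix

## A Supplementary Theoretical Results

List the clean labels as $Y=(Y_1,\dots,Y_m)$, by group in the grouped model and in uniformly random order otherwise. Let $W$ be the corresponding noisy vector, so that $\bar Y$ is a function of $W$.

The *erased copy* $V_s=(S,Y_S)$ reveals each position independently with probability $s$. Different copies use independent sets $S$, which are also independent of the noise. When $s+t\le1$, the pair $(V_s,V_t)$ can be simulated from $V_{s+t}$.

**Lemma 1** *Let $U$ be conditionally independent of the observations given $Y$. Whenever the subscripts are at most one,*
$$I(U;W,V_\beta)\le I(U;V_{\eta+\beta}),\qquad H(Y|V_{\xi+\beta})\le H(Y|W,V_\beta).$$

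**Lemma 2** *Let $0<\beta<1/2$. Let $O$ be an observation of $Y$ through a fixed channel, and let $V_\beta$ be an independently erased copy. Let $Z$, a label set or the empty set, be generated from $O$ by a fixed randomized map. Suppose that the laws of $(O,V_\beta)$ under $P$ and $P'$ are within $t$ in TV. Then the two values of $\mathbb E|Z\cap Y|/m$ differ by at most $t/\beta$, and those of $\mathbb P[Z=Y]$ by at most $2t^\beta$.*

**Lemma 3** *In the grouped model, let $\xi<1$, $m\ge3$ and $\delta,\beta\in(0,1)$. For a corrector $g$, put $h(y)=\mathbb P[g(W)=y\mid Y=y]$. If $Y\sim\pi$ and $h\ge\delta$ on the support of $\pi$, then*
$$H(Y|W,V_\beta)\le B.$$
*Here $B=C\log m$ in general and $B=C$ if $T$ has no zero entry, where $C=C(T,\delta,\beta)$.*

Lemma 3 is the main step toward Theorem 2. It says that sets which can be recovered with even a small constant probability have little entropy left once a small fraction of the clean labels is revealed.

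**Proposition 1** *Suppose that two labels per group are swapped at a fixed rate $\varrho\in(0,1/2)$. If $k\ge(1-2\sqrt{\varrho(1-\varrho)}+\gamma)m$, then both regrets at $\epsilon=0$ tend to zero.*

For $\varrho=0.2$, this constant is $0.2$, which is below both grouped thresholds in Table 1.

**Proposition 2** *In the grouped model, fix a non-permutation matrix $T$ whose rows are not all equal. Suppose that the rule instead receives the order-$k$ dependence of $W$, up to error $e^{-cm}$. For a sufficiently small $c=c(T,\gamma)>0$, the conclusions of Theorems 1(2) and 2(2) hold for all $k\le(1-\gamma)m$.*

## B Proofs of Theoretical Results

### B.1 Proofs of Lemmas 1–3

**Proof of Lemma 1.** This is the standard tensorization argument (see Polyanskiy & Wu, 2017). Replace the $W_i$, one at a time, by copies of $Y_i$ that are revealed with probability $\eta$. Let $O$ collect all the other current observations, including $V_\beta$.

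Given $O$, the chain $U\to Y_i\to W_i$ is Markov and its last step is $T$. Hence $I(U;W_i|O)\le\eta I(U;Y_i|O)$. The right side is exactly the information supplied by the replacement. Therefore
$$I(U;W,V_\beta)\le I(U;V_\eta,V_\beta)\le I(U;V_{\eta+\beta}).$$
For the second claim, argue in the same way with $I(Y;W_i|O)=I(Y_i;W_i|O)\le\xi H(Y_i|O)$. ∎

**Proof of Lemma 2.** We adapt the three-lines argument from lossy population recovery (Moitra & Saks, 2013; Polyanskiy et al., 2017). We may assume $t\le1$.

Let $M$ count the positions with $Y_i\notin Z$, and let $M_S$ count those among them that $V_\beta$ reveals. The two laws of $M_S$ are within $t$ in TV. Since $\mathbb EM_S=\beta\,\mathbb EM$ and $0\le M_S\le m$, the first claim follows.

Put $f(u)=\mathbb E_Pu^M-\mathbb E_{P'}u^M$. Then $|f|\le2$ on the unit disc. The identity $\mathbb Ev^{M_S}=\mathbb E(1-\beta+\beta v)^M$ gives $|f|\le2t$ on the disc with centre $1-\beta$ and radius $\beta$.

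Thus $f(1-1/z)$ is bounded by $2$ for ${\rm Re}\,z\ge1/2$, and by $2t$ for ${\rm Re}\,z=1/(2\beta)$. Hadamard's three-lines theorem at $z=1$ yields $|f(0)|\le2t^{\beta/(1-\beta)}\le2t^\beta$. Finally, $M=0$ exactly when $Z=Y$. ∎

**Proof of Lemma 3.** Put $X_s=-\log\pi(Y|W,V_s)$ and $G(s)=\mathbb EX_s=H(Y|W,V_s)$. We derive a differential inequality for $G$.

*Step 1: the mean is controlled by the variance.* Let $\mathcal E=\{g(W)=Y\}$. Revealing true labels can only increase the posterior of $Y$, so $X_s\le X_0$. Also $\mathbb E[1_{\mathcal E}/h(Y)]=1$ and $\mathbb E[1_{\mathcal E}/\pi(Y|W)]\le1$. Jensen's inequality gives
$$\mathbb E\frac{X_s1_{\mathcal E}}{h(Y)}\le\log\mathbb E\frac{1_{\mathcal E}}{h(Y)\pi(Y|W)}\le\log\frac1\delta.$$
The left side is the average of $\mathbb E[X_s|Y,S,\mathcal E]$ over $(Y,S)$. Given $(Y,S)$, the event $\mathcal E$ has probability $h(Y)\ge\delta$. By Cauchy–Schwarz, conditioning on it changes the mean of $X_s$ by at most $\sqrt{{\rm Var}(X_s|Y,S)/\delta}$. Hence
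$$G(s)\le\log(1/\delta)+\sqrt{v(s)/\delta},\qquad v(s):=\mathbb E\,{\rm Var}(X_s|Y,S).\tag{2}$$

*Step 2: the variance is controlled by the derivative.* Let $\pi_i$ be the posterior of $Y_i$ given $(W_{-i},V_s)$, and put
$$p_i=\pi_i(Y_i),\qquad\phi_i=\frac{\sum_l\pi_i(l)T(l,W_i)}{T(Y_i,W_i)}.$$
By Bayes' rule, $X_s-\log\phi_i$ does not depend on $W_i$. The $W_i$ are independent given $(Y,S)$, so the Efron–Stein inequality gives $v(s)\le\sum_i\mathbb E\log^2\phi_i$.

Let $t_0$ be the smallest positive entry of $T$. Since $p_i\le\phi_i\le1+(1-p_i)/t_0$, we have
$$|\log\phi_i|\le t_0^{-1}\log(1/p_i).$$
If $T$ has no zero entry, then also $|\log\phi_i|\le\log(1/t_0)$, so $\log^2\phi_i=O(\log(1/p_i))$. For general $T$, we split at $p_i=m^{-2}$. The function $p\log^2(1/p)$ increases on $(0,m^{-2}]$, so
$$\mathbb E\log^2(1/p_i)\le2\log m\cdot\mathbb E\log(1/p_i)+4bm^{-2}\log^2m.$$

By the definition of $\xi$,
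$$\mathbb E\log(1/p_i)=H(Y_i|W_{-i},V_s)\le\frac{H(Y_i|W,V_s)}{1-\xi}.$$
Differentiating the polynomial $G(s)=\sum_{A\subseteq[m]}s^{|A|}(1-s)^{m-|A|}H(Y|W,Y_A)$ gives
$$-G'(s)=\sum_iH(Y_i|W,S,Y_{S\setminus\{i\}})\ge\sum_iH(Y_i|W,V_s).$$
Combining these bounds, we obtain
$$v(s)/\delta\le K(1-G'(s)).\tag{3}$$
Here $K\ge1$ depends only on $T$, $\delta$ and $m$. It is $O(\log m)$ in general and $O(1)$ if $T$ has no zero entry.

*Step 3: integration.* Put $J=G-\log(1/\delta)$, and suppose that $J(\beta)>2K/\beta$. Since $J$ is nonincreasing, $J>0$ and $J^2\ge2K$ on $[0,\beta]$. There, (2) and (3) give
$$-J'\ge J^2/K-1\ge J^2/(2K).$$
Thus $(1/J)'\ge1/(2K)$, and so $1/J(\beta)\ge\beta/(2K)$, a contradiction. Therefore $G(\beta)\le\log(1/\delta)+2K/\beta$. ∎

### B.2 Proofs of Theorems 1(1) and 2(1)

Given $D$, the rule chooses any $P'$ with ${\rm TV}(D,D_kP')\le\epsilon$ and returns a Bayes corrector for $P'$. Its regret is at most $2\max_g|A_P(g)-A_{P'}(g)|$. It suffices to bound this difference when ${\rm TV}(D_kP,D_kP')\le2\epsilon$.

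Put $\beta=\gamma/3$. An erased copy that reveals at most $k$ positions can be simulated from a random $k$-subset of $Y$. By Hoeffding's inequality, whenever $k\ge(s+\beta)m$, the two laws of $V_s$ are within
$$\Delta:=2\epsilon+e^{-2\beta^2m}\tag{4}$$
in TV.

**Proof of Theorem 1(1).** Let a fair bit $U$ choose between $P$ and $P'$. If the two laws of an observation $O$ are at TV distance $t$, then $t^2/2\le I(U;O)\le t$. These are the standard bounds on the Jensen–Shannon divergence.

By Lemma 1 and (4), the two laws of $(W,V_\beta)$ are within $\sqrt{2\Delta}$. Lemma 2 with $Z=g(\bar Y)$ gives
$$|A_P^{\rm lab}(g)-A_{P'}^{\rm lab}(g)|\le\frac{\sqrt{2\Delta}}\beta,\qquad|A_P^{\rm set}(g)-A_{P'}^{\rm set}(g)|\le2(2\Delta)^{\beta/2}.\tag{5}$$
Both bounds tend to zero. They hold in both models and do not depend on the number of labels. ∎

**Proof of Theorem 2(1).** Since $k\le m$, we have $\xi<1$. Fix $g$ and $\delta\in(0,1)$, and let $\mathcal C=\{y:h(y)\ge\delta\}$. If $(P+P')(\mathcal C)=0$, both accuracies are at most $\delta$. Otherwise, let $\pi$ be the normalized restriction of $P+P'$ to $\mathcal C$. Then $P,P'\le2\pi$ on $\mathcal C$.

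Put $O=V_{\xi+\beta}$. Lemmas 1 and 3 give $H(Y|O)\le B$ under $\pi$. Set $\Lambda=e^{B/\delta}$ and define the list
$$L(O)=\{z:\pi(z|O)\ge1/\Lambda\}.$$
The list is taken to be empty if $O$ is impossible under $\pi$. It has at most $\Lambda$ members. By Markov's inequality, it misses $Y$ with probability at most $\delta$ under $\pi$.

Let $Z$ equal each $z\in L(O)$ with probability $h(z)/\Lambda$, and be empty otherwise. Under either $P$ or $P'$,
$$\Lambda\,\mathbb P[Z=Y]=\mathbb E\big[h(Y)1\{Y\in L(O)\}\big]\in\big[A^{\rm set}(g)-3\delta,\ A^{\rm set}(g)\big].$$
Indeed, $A^{\rm set}(g)=\mathbb Eh(Y)$. Sets outside $\mathcal C$ contribute at most $\delta$ to this mean, and unlisted sets in $\mathcal C$ contribute at most $2\delta$.

The pair $(O,V_\beta)$ can be simulated from $V_{\xi+2\beta}$. By (4) and Lemma 2,
$$|A_P^{\rm set}(g)-A_{P'}^{\rm set}(g)|\le3\delta+2\Lambda\Delta^\beta.$$
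For fixed $\delta$, the factor $\Lambda$ is polynomial in $m$, and is constant if $T$ has no zero entry. The last term therefore vanishes under the stated assumptions, uniformly in $g$, $P$ and $P'$. Letting $\delta\to0$ completes the proof. ∎

### B.3 Proofs of Theorems 1(2) and 2(2)

The construction is a wiretap code (Csiszár & Körner, 1978; Ozarow & Wyner, 1984). We use two classical facts. Fix a finitely valued pair $(U_1,O_1)$. Draw at least $e^{rn}$ codewords of length $n$, with i.i.d. entries distributed as $U_1$. Send a uniformly chosen codeword through the memoryless channel $U_1\to O_1$.

- *Channel coding.* If there are $\lceil e^{rn}\rceil$ codewords and $r<I(U_1;O_1)$, the codeword can be decoded with error probability tending to zero, on average over codebooks.
- *Soft covering* (Hayashi, 2006; Cuff, 2013). If $r>I(U_1;O_1)$, the expected TV distance between the output law and the i.i.d. law of $O_1$ is $e^{-\Omega(n)}$.

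**The hard distributions.** Let $\alpha\in(0,1)$ and $k\le\alpha m$. Suppose that $U_1\to Y_1\to W_1$, that the law $p$ of $Y_1$ has full support, and that
$$\alpha I(U_1;Y_1)<r<I(U_1;W_1).\tag{6}$$
Draw $\lceil e^{rm}\rceil$ codewords of length $m$. Let $P$ be the law obtained by sending a uniformly chosen codeword through $U_1\to Y_1$.

Apply soft covering to each set of $\lfloor\alpha m\rfloor$ positions and average over these sets. This gives $\mathbb E\,{\rm TV}(D_kP,D_kp^{\otimes m})=e^{-\Omega(m)}$. By Markov's inequality, for small $c>0$ the input $D=D_kp^{\otimes m}$ is admissible at error $e^{-cm}$ with probability $1-o(1)$.

The corrector $g_D$ is independent of the codebook, and $\mathbb EP=p^{\otimes m}$. Its average label-wise and whole-set accuracies are therefore at most $a$ and $a^m$, where
$$a=\sum_w\max_lp(l)T(l,w).$$
Since $T$ is square and is not a permutation matrix, one of its columns has two positive entries. Hence $a<1$.

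A corrector that knows the codebook can, by (6), recover the codeword from $W$ with average probability $1-o(1)$. Codebooks for which $D$ is inadmissible contribute only $o(1)$ to the average regret.

**Proof of Theorem 2(2).** Take $\alpha=\xi-\gamma$, which we may assume positive, and take $U_1=Y_1$. By (1) and continuity, (6) holds for some $r$ and some $p$ with full support. The codeword is $Y$ itself, so the regret is at least $1-a^m-o(1)$. ∎

**Proof of Theorem 1(2).** Take $\alpha=\eta-\gamma$, again assumed positive. Choose a chain with $I(U_1;W_1)>\alpha I(U_1;Y_1)$ and with $p$ of full support.

With probability $\lambda$, independently of the chain, replace $U_1$ by a marked copy of $Y_1$. This leaves $p$ unchanged, and both mutual informations are affine in $\lambda$. Thus (6) holds for some $r$ and some fixed $\lambda>0$.

After decoding the codeword, read off the labels at its marked positions. At the other positions, use the single-label Bayes rule for $p$. On average over codebooks, the triples $(U_i,Y_i,W_i)$ are i.i.d., so the accuracy is at least $\lambda+(1-\lambda)a-o(1)$. The regret is at least $\lambda(1-a)-o(1)$. Decreasing $c$ if necessary gives the claim. ∎

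### B.4 Proofs of Theorem 3 and Corollary 1

**Part (1).** Sym. $\varrho$ copies its input with probability $1-\varrho q/(q-1)$ and otherwise outputs a uniform label. Hence $\eta\le1-\varrho$, and (5) applies.

**Part (2).** Let $Q$ be the largest power of two not exceeding $q/m$. Choose $m$ disjoint blocks of $Q$ consecutive labels, and identify each block with $\mathbb F_Q$. A vector in $\mathbb F_Q^m$ then describes a label set, and we index positions by blocks. Let $P_0$ be uniform on these sets.

Take an integer $j\ge1$ with $k+2j\le m$, and put $\ell=k+j$ and $\zeta=2^mQ^{-j}$. Draw $\Gamma\in\mathbb F_Q^{\ell\times m}$ and $v\in\mathbb F_Q^m$ uniformly and independently. Let $P$ be the law of the codeword $u\Gamma+v$, for uniform $u\in\mathbb F_Q^\ell$. Then $\mathbb EP=P_0$.

*The dependence reveals nothing.* By a union bound, some $k$ columns of $\Gamma$ are linearly dependent with probability at most $2^mQ^{k-\ell}=\zeta$. Outside this event, $D_kP=D_kP_0$.

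*The Bayes corrector succeeds.* Condition on the true $u$ and average over $(\Gamma,v)$. For each $u'\ne u$, the codeword $u'\Gamma+v$ is uniform and independent of $(Y,\bar Y)$.

- Under Sym. $\varrho$, output a codeword with at least $\ell+j$ labels in $\bar Y$. Some $u'\ne u$ qualifies with probability at most $Q^\ell2^mQ^{-\ell-j}=\zeta$. The true codeword qualifies with probability at least $\sigma:=\mathbb P[{\rm Bin}(m,1-\varrho)\ge k+2j]$.
- Under Pair. $\varrho$, output a codeword that could have produced $\bar Y$. At most $2^m$ sets could have done so. Some $u'\ne u$ therefore qualifies with probability at most $Q^\ell2^mQ^{-m}\le\zeta$. The true codeword always qualifies, and we put $\sigma:=1$.

Both Bayes accuracies are thus at least $\sigma-\zeta$ on average.

*A fixed corrector fails.* Its average accuracy equals its accuracy under $P_0$. Give it the ordered vector $W$, which can only help. The $Y_i$ are then conditionally independent.

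- Under Sym. $\varrho$, the posterior probability that $Y_i=W_i$ has mean $1-\varrho$. Every label of block $i$ other than $W_i$ has posterior at most $1/(Q-1)$.
- Under Pair. $\varrho$, both $W_i$ and its predecessor lie in block $i$ with probability $1-1/Q$. In that case every posterior in the block is at most $1-\varrho$.

In either case, the two accuracies are at most $a$ and $a^m$, where $a=1-\varrho+1/(Q-1)$. Giving the rule the input $D_kP_0$ shows that
$$R^{\rm lab}(k,0)\ge\sigma-2\zeta-a,\qquad R^{\rm set}(k,0)\ge\sigma-2\zeta-a^m.\tag{7}$$

For Theorem 3, take $j=\lceil2m/\log_2Q\rceil=o(m)$. Then $\zeta\le2^{-m}$, $\sigma\to1$ and $a\to1-\varrho$. Conversely, keeping the distinct noisy labels and padding them to size $m$ gives $R^{\rm lab}\le\varrho$.

For Corollary 1, take $k=2$ and $j=1$ in (7), and let $Q\to\infty$. ∎

### B.5 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** We truncate square roots of probabilities, an idea used in quantum query algorithms (van Dam, 1998). Identify the two labels with $\pm1$. Put $\mu=\frac12-\sqrt{\varrho(1-\varrho)}$ and $\beta=\gamma/4$. Then
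$$\psi_y(w):=\sqrt{\mathbb P[W=w|Y=y]}=2^{-m/2}\prod_i\big(\sqrt{1-\mu}+\sqrt\mu\,y_iw_i\big).$$
Let $\tilde\psi_y$ keep the terms of degree at most $(\mu+\beta)m$. By Parseval's identity and Hoeffding's inequality, $\|\psi_y-\tilde\psi_y\|_2\le e^{-\beta^2m}$ and $\|\tilde\psi_y\|_2\le1$. Hence $\|\psi_y^2-\tilde\psi_y^2\|_1\le2e^{-\beta^2m}$.

For $|S|\le2\beta m$, the function $y\mapsto\tilde\psi_y(w)^2\,1\{y_S=z\}$ has degree at most $(2\mu+4\beta)m\le k$. Its mean is therefore determined by $D_kP$. Larger sets $S$ have exponentially small probability.

It follows that, if $D_kP=D_kP'$, the two laws of $(W,V_\beta)$ are within $e^{-\Omega(m)}$. Lemma 2 and the rule of Appendix B.2 finish the proof. ∎

**Proof of Proposition 2.** Repeat Appendix B.3 with $U_1=Y_1$ uniform and $(1-\gamma)I(Y_1;W_1)<r<I(Y_1;W_1)$. Apply soft covering to the channel $Y_1\to W_1$, and give the rule the noisy dependence of the i.i.d. law. The two regrets are at least $1-a-o(1)$ and $1-a^m-o(1)$. ∎

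## C Related Literature

### C.1 Multi-Label Classification with Noisy Labels

Xie & Huang (2022) construct unbiased losses for class-conditional multi-label noise. Li et al. (2022) use pairwise correlations to estimate the noise, and CCMLN uses them to correct labels. These works analyse particular procedures. We are not aware of an earlier determination of the order of dependence that correction requires.

### C.2 Comparison of Channels

The constants in (1) and their tensorization are classical, and Lemma 1 is not new. Samorodnitsky (2016), Polyanskiy & Wu (2017) and Kougang-Yombi & Hązła (2024) compare information and entropy under noise and under erasures. Correction requires control of the joint behaviour of clean and noisy labels, for every corrector. Lemmas 2 and 3 and the list argument of Appendix B.2 provide this control. The differential inequality in Lemma 3 is in the spirit of threshold arguments for codes (Tillich & Zémor, 2000).

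### C.3 Low-Order Statistics and Noise

Distributions with matching low-order marginals are studied by Bogdanov et al. (2016) and, in the symmetric case, by Williamson (2026). Hsieh et al. (2026) give conditions under which low-degree indistinguishability becomes statistical indistinguishability after noise. Holmgren & Wein (2021) use decodable codes with uniform low-order marginals to defeat low-degree methods, and the construction in Appendix B.4 follows the same idea. The contribution here is the matching upper and lower bounds for correction, including the separation between its label-wise and whole-set thresholds.
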